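# EXACT SEPARATION WITH FRÉCHET NORMALS AND THE SMOOTHNESS OF THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unified separation theorem of Zheng and Ng for Asplund spaces, the separating functionals norm the differences of the chosen points up to a factor $\rho<1$. We determine when this factor can be removed. In a Banach space of dimension at least two, the theorem for $n$ sets and exponent $p$ holds with $\rho=1$ if and only if the norm is Fréchet differentiable and either $n=2$ or $1<p<\infty$. If the normals may be taken at points arbitrarily close to the normed ones, it holds if and only if the norm is strongly subdifferentiable. In the sequence space $c$, and in every infinite dimensional Banach space after renorming, we construct a closed set for which it fails even when the normals may be taken anywhere on the set. As an application, fuzzy optimality conditions for convex objectives can require infeasible points, and this happens exactly in infinite dimensions.

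## 1. Introduction

Separation theorems for nonconvex sets are a basic source of optimality conditions in variational analysis. Let $A_1,\dots,A_n$ ($n\ge2$) be nonempty closed subsets of a real Banach space $X$ with $\bigcap_iA_i=\varnothing$, and put $A:=A_1\times\cdots\times A_n$. Fix $1\le p,q\le\infty$ with $\frac1p+\frac1q=1$. We give $X^n$ the $\ell_p$ norm and its dual the $\ell_q$ norm. With the usual convention for an infinite exponent, let

$$g(x):=\Big(\sum_{i=1}^{n-1}\|x_i-x_n\|^p\Big)^{1/p},\qquad \gamma_p:=\inf_{x\in A}g(x).$$

Extending the extremal principle (cf. [13]), Zheng and Ng [14, Theorem 3.4] proved the following result, in which $\hat N$ denotes the Fréchet normal cone.

THEOREM A. *Let $X$ be an Asplund space, $\varepsilon,\lambda>0$, and let $a\in A$ satisfy $g(a)<\gamma_p+\varepsilon$. For every $\rho\in(0,1)$ there are $\bar a\in A$ with $\|\bar a-a\|<\lambda$ and $a^*=(a_1^*,\dots,a_n^*)$ with $d(a^*,\hat N(A,\bar a))<\varepsilon/\lambda$ such that*

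$$\Big(\sum_{i=1}^{n-1}\|a_i^*\|^q\Big)^{1/q}=1,\qquad \sum_{i=1}^na_i^*=0,\qquad \sum_{i=1}^{n-1}\langle a_i^*,\bar a_n-\bar a_i\rangle\ge\rho\,g(\bar a).\tag{1.1}$$

The last relation in (1.1) is the new feature of [14], and it is what links the extremal principle to convex separation. With Clarke normals one may take $\rho=1$ in any Banach space [14, Theorem 3.1]. With Fréchet normals, a factor smaller than one remains in the later refinements by Bui and Kruger [2] and by Cuong, Kruger, and Thao [4]. To our knowledge, it has not been determined when this loss is necessary. That is the aim of this paper.

For $\bar a\in A$, let $E(\bar a)$ be the set of all $a^*$ satisfying (1.1) with $\rho=1$. For given $X$, $n$, and $p$, we consider three successively weaker assertions. Each is required for all $A_1,\dots,A_n$, $\varepsilon$, $\lambda$, and $a$ as above.

- **(P1)** There is $\bar a\in A$ with $\|\bar a-a\|<\lambda$ and $d(E(\bar a),\hat N(A,\bar a))<\varepsilon/\lambda$.
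- **(P2)** There is $\bar a\in A$ with $\|\bar a-a\|<\lambda$ and $\liminf_{A\ni\tilde a\to\bar a}d(E(\bar a),\hat N(A,\tilde a))<\varepsilon/\lambda$, where $\tilde a=\bar a$ is allowed.
- **(P3)** $\inf\{d(E(\bar a),\hat N(A,\tilde a)):\bar a,\tilde a\in A\}=0$.

Thus (P1) is Theorem A with $\rho=1$. In (P3), all restrictions on the position of the points have been dropped.

We show that (P2) characterizes strongly subdifferentiable norms (Theorem 3.1). If $\dim X\ge2$, then (P1) characterizes Fréchet differentiable norms when $n=2$ or $1<p<\infty$, and it fails for all other $n$ and $p$, even in Hilbert space (Theorem 3.3). Our main construction (Theorem 3.4) shows that (P3) fails in the Asplund space $c$ of convergent sequences, and in every infinite dimensional space under a suitable equivalent norm. Section 4 draws the consequences for the optimality conditions of [14].

## 2. Preliminaries

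We write $B_X$ and $\Sigma_X$ for the closed unit ball and the unit sphere, and $d(\cdot,\cdot)$ for the infimum of the distances between points of two sets. For $x\ne0$, let

$$J(x):=\{x^*\in\Sigma_{X^*}:\langle x^*,x\rangle=\|x\|\}.$$

The Fréchet normal cone of a closed set $C$ at $a\in C$ is

$$\hat N(C,a):=\Big\{z^*:\limsup_{C\ni x\to a}\frac{\langle z^*,x-a\rangle}{\|x-a\|}\le0\Big\}.$$

For a product of sets, it is the product of the normal cones. The definition shows that, for every functional $x^*$,

$$d(-x^*,\hat N(C,a))\ge\limsup_{C\ni x\to a}\frac{\langle x^*,a-x\rangle}{\|x-a\|}.\tag{2.1}$$

Call $v\neq0$ *feasible* at $a$ if $a+tv\in C$ for all small $t>0$. For such a direction, (2.1) gives

$$d(-x^*,\hat N(C,a))\ge-\langle x^*,v\rangle/\|v\|.\tag{2.2}$$

Several of our examples have $A_1=C\not\ni0$ and $A_2=\cdots=A_n=\{0\}$. Then $\gamma_p=d(0,C)$, and $a^*\in E(\bar a)$ implies $-a_1^*\in J(\bar a_1)$. Hence

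$$d(E(\bar a),\hat N(A,\tilde a))\ge d(-J(\bar a_1),\hat N(C,\tilde a_1)).\tag{2.3}$$

We need the following case of Fabian's fuzzy sum rule (see [5], [13]).

LEMMA 2.1. *Suppose that a continuous convex function $\phi$ on an Asplund space attains its minimum over a closed set $C$ at $\bar a$. Then there are $x_k\to\bar a$, $x_k^*\in\partial\phi(x_k)$, and $C\ni\tilde a_k\to\bar a$ such that $d(-x_k^*,\hat N(C,\tilde a_k))\to0$.*

A continuous convex function $\phi$ is *strongly subdifferentiable* (SSD) at $x$ if the limit

$$\phi'(x;h)=\lim_{t\downarrow0}\frac{\phi(x+th)-\phi(x)}{t}$$

is uniform for $h\in B_X$. Fréchet differentiability at $x$ is thus SSD together with Gâteaux differentiability. A norm is called SSD, or Fréchet differentiable, if it has that property at every nonzero point (cf. [6]). By Dini's theorem, every continuous convex function on a finite dimensional space is SSD. A Banach space with an SSD norm is Asplund [7].

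The next lemma goes back to Gregory [8].

LEMMA 2.2. *If a Lipschitz convex function $\phi$ is SSD at $x$, $x_k\to x$, and $x_k^*\in\partial\phi(x_k)$, then $d(x_k^*,\partial\phi(x))\to0$.*

*Proof.* Given $\kappa>0$, fix $t>0$ such that $\phi(x+th)-\phi(x)\le t\phi'(x;h)+\kappa t$ for all $h\in B_X$. If $L$ is a Lipschitz constant of $\phi$, the subgradient inequality at $x_k$ gives

$$\langle x_k^*,h\rangle\le\phi'(x;h)+\kappa+2L\|x_k-x\|/t\qquad\forall h\in B_X.$$

Since $\phi'(x;\cdot)$ is the support function of $\partial\phi(x)$, we get $x_k^*\in\partial\phi(x)+2\kappa B_{X^*}$ for large $k$. □

LEMMA 2.3. *Let $\bar a\in A$. Then $E(\bar a)=-\partial g(\bar a)$. If the norm of $X$ is SSD, then $g$ is SSD at $\bar a$. If the norm is Fréchet differentiable and either $n=2$ or $1<p<\infty$, then $g$ is Fréchet differentiable at $\bar a$.*

*Proof.* The function $g$ is the $\ell_p$ norm of $X^{n-1}$ composed with the linear map $x\mapsto(x_n-x_i)_{i<n}$, which does not vanish at $\bar a$. The convex chain rule gives the first assertion.

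If the norm is SSD, each function $x\mapsto\|x_n-x_i\|$ has a first order directional expansion at $\bar a$ that is uniform over bounded directions. This is trivially true also when $\bar a_n=\bar a_i$. The $\ell_p$ norm of $\mathbb R^{n-1}$ is Lipschitz and SSD, so composing the expansions proves the second assertion.

Under the last hypotheses, $E(\bar a)$ is a singleton. This is clear for $n=2$, and it follows from the equality case of Hölder's inequality for $1<p<\infty$. Hence $g$ is both Gâteaux differentiable and SSD at $\bar a$. □

## 3. Exact separation results

We begin with (P2), whose validity does not depend on $n$ or $p$.

THEOREM 3.1. *Let $X$ be a Banach space, $n\ge2$, and $1\le p\le\infty$. Then* (P2) *holds if and only if the norm of $X$ is SSD.*

*Proof.* Suppose that the norm is SSD, so that $X^n$ is Asplund. We start as in [14]. Choose $\varepsilon'\in(0,\varepsilon)$ and $\lambda'\in(0,\lambda)$ with $g(a)<\gamma_p+\varepsilon'$ and $\varepsilon'/\lambda'<\varepsilon/\lambda$. Ekeland's principle gives $\bar a\in A$ with $\|\bar a-a\|\le\lambda'$ that minimizes $g+\frac{\varepsilon'}{\lambda'}\|\cdot-\bar a\|$ over $A$. By Lemma 2.1 and the convex sum rule, there are $x_k\to\bar a$, $A\ni\tilde a_k\to\bar a$, and $x_k^*\in\partial g(x_k)$ such that

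$$\limsup_k d(-x_k^*,\hat N(A,\tilde a_k))\le\varepsilon'/\lambda'.\tag{3.1}$$

Lemmas 2.2 and 2.3 give $d(-x_k^*,E(\bar a))\to0$, and (P2) follows.

Conversely, suppose that the norm is not SSD at some $u\in\Sigma_X$. There are $\delta\in(0,2]$, numbers $1>t_j\downarrow0$, and $h_j\in B_X$ such that

$$\|u+t_jh_j\|\ge1+t_j(\tau_j+\delta),\qquad\text{where }\tau_j:=\max_{x^*\in J(u)}\langle x^*,h_j\rangle.$$

Take $x_j^*\in J(u+t_jh_j)$. Then $\langle x_j^*,u\rangle\to1$ and $\langle x_j^*,h_j\rangle\ge\tau_j+\delta$. Put

$$v_j:=\tfrac13\big(h_j-(\tau_j+\tfrac\delta2)u\big)\in B_X,\qquad \beta:=\tfrac\delta7,\qquad r_j:=(1-\langle x_j^*,u\rangle)^{1/2}.$$

Then $r_j\to0$, and $r_j>0$ because $x_j^*\notin J(u)$. After discarding finitely many indices, we have $r_j\le\beta/24$ and

$$\langle x_j^*,v_j\rangle\ge\beta,\qquad\langle x^*,v_j\rangle\le-\beta\quad\forall x^*\in J(u).\tag{3.2}$$

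Define

$$b_j:=u+r_j(v_j+3u),\qquad I_j:=[u,b_j],\qquad H_j:=b_j+\mathbb R_+v_j,\qquad C:=\bigcup_j(I_j\cup H_j).$$

Evaluating any element of $J(u)$ shows that $\|x\|\ge1$ on $I_j$. A point of $H_j$ has the form $x=(1+3r_j)u+tv_j$ with $t\ge r_j$, and

$$\|x\|\ge\langle x_j^*,x\rangle\ge(1+3r_j)(1-r_j^2)+\beta t\ge1+\beta t.\tag{3.3}$$

Thus $u$ is a nearest point of $C$ to $0$.

We claim that the pieces $I_j$ and $H_j$ accumulate only at $u$. Let $s_ku+t'_kv_{j_k}\in I_{j_k}\cup H_{j_k}$ converge, where $j_k\to\infty$. Then $s_k\to1$, and $(t_k')$ is bounded by (3.3). If $t_k'\not\to0$, a subsequence of $(v_{j_k})$ converges in norm to some $v$. A weak\* cluster point $x^*$ of the corresponding $x_{j_k}^*$ belongs to $J(u)$. Then (3.2) gives both $\langle x^*,v\rangle\ge\beta$ and $\langle x^*,v\rangle\le-\beta$, which is absurd. The claim follows, and in particular $C$ is closed.

By (2.3), it suffices to show that every $x\in C$ has a neighborhood $U$ such that

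$$d(-x^*,\hat N(C,y))\ge\beta/2\qquad\forall x^*\in J(x),\ \forall y\in C\cap U.\tag{3.4}$$

Indeed, (P2) then fails for $a=(u,0,\dots,0)$ whenever $\varepsilon/\lambda\le\beta/2$.

First let $x=u$. If $y\in H_j$, apply (2.2) with the direction $v_j$. If $y\in I_j\setminus\{u\}$, use the direction $-(v_j+3u)$. These give the lower bounds $\beta$ and $1/2$, respectively. If $y=u$, apply (2.1) along the points $b_j+\sqrt{r_j}\,v_j\to u$, which gives the lower bound $\beta$.

Now let $x\ne u$. By the claim, we can choose $U$ so that it excludes $u$ and meets only pieces containing $x$. If $x\in I_j$, then $\langle x^*,u\rangle\ge1-4r_j$, so $\langle x^*,v_j+3u\rangle\ge1$. If $x\in H_j$, comparing $\|x\|\le1+3r_j+t\langle x^*,v_j\rangle$ with (3.3) gives

$$\langle x^*,v_j\rangle\ge\beta-(1+3r_j)r_j^2/t\ge\beta/2.$$

Every $y\in C\cap U$ belongs to some $I_j\setminus\{u\}$ or $H_j\setminus\{b_j\}$, and the corresponding piece contains $x$. The direction $-(v_j+3u)$ is feasible at $y$ in the first case, and $-v_j$ is feasible in the second. Since $\beta/2\le1/4$, (2.2) proves (3.4). □

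The additional obstructions to (P1) all arise from a sharp minimum over a cone that is no longer a minimum over its convex hull.

LEMMA 3.2. *Let $T=T_1\times\cdots\times T_n$ be a product of closed, not necessarily convex, cones, and let $A=a+T$ with $g(a)>0$. Suppose that*

(i) *there is $\kappa>0$ such that $g(a+h)\ge g(a)+\kappa\|h\|$ for all $h\in T$;*

(ii) *$g'(a;h^1+\cdots+h^m)<0$ for some $h^1,\dots,h^m\in T\setminus\{0\}$.*

*Then $\bigcap_iA_i=\varnothing$, $g(a)=\gamma_p$, and $\inf_{b\in A}d(E(b),\hat N(A,b))>0$. In particular,* (P1) *fails.*

*Proof.* The first two conclusions follow from (i). Let $b=a+h\in A$ and $x^*\in\partial g(b)$. If $h\ne0$, then $-h$ is feasible at $b$ and $\langle x^*,h\rangle\ge g(b)-g(a)\ge\kappa\|h\|$. If $h=0$, each $h^l$ is feasible, and one of them satisfies $\langle x^*,h^l\rangle\le\frac1m g'(a;h^1+\cdots+h^m)$. Now apply (2.2) and Lemma 2.3. □

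THEOREM 3.3. *Let $X$ be a Banach space with $\dim X\ge2$, let $n\ge2$, and let $1\le p\le\infty$. Then* (P1) *holds if and only if the norm of $X$ is Fréchet differentiable and either $n=2$ or $1<p<\infty$.*

*Proof.* Under these conditions, $g$ is Fréchet differentiable at every point of $A$. For the sequences in (3.1), Lemma 2.2 shows that both $x_k^*$ and $\nabla g(\tilde a_k)$ converge in norm to $\nabla g(\bar a)$. Thus (P1) holds at $\tilde a_k$ for large $k$.

Conversely, assume (P1). The norm is SSD by Theorem 3.1. We apply Lemma 3.2 three times, with $T_i=\{0\}$ unless otherwise specified.

Suppose that $J(u)$ contains distinct $x_1^*,x_2^*$ for some $u\in\Sigma_X$. They are linearly independent, so there is $h$ with $\langle x_1^*,h\rangle=2=-\langle x_2^*,h\rangle$. Take

$$a=(u,0,\dots,0),\qquad T_1=\mathbb R_+(h-u)\cup\mathbb R_+(-h-u).$$

Condition (i) holds because $\|u+t(\pm h-u)\|\ge1+t$ for $t\ge0$. Condition (ii) holds because the two generators add up to $-2u$. This contradicts (P1). Hence the norm is Gâteaux differentiable, and therefore Fréchet differentiable.

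It remains to exclude $p\in\{1,\infty\}$ when $n\ge3$. Fix $u\in\Sigma_X$ with $J(u)=\{x^*\}$, and $e\in\Sigma_X\cap\ker x^*$ with $J(e)=\{y^*\}$.

Let $p=\infty$. Choose $v_1$ and $v_2$ at which the pair $(x^*,y^*)$ takes the values $(1,-2)$ and $(-2,1)$, respectively. Take

$$a=(-u,-e,\dots,-e,0),\qquad T_n=\mathbb R_+v_1\cup\mathbb R_+v_2.$$

Then $g(a+h)=\max\{\|u+h_n\|,\|e+h_n\|\}$, which is at least $1+t$ when $h_n=tv_l$ and $t\ge0$. The derivative in the direction $(0,\dots,0,v_1+v_2)$ is $-1$. So (i) and (ii) hold.

Let $p=1$. For $\theta\in(0,\frac12]$, put $w=e-\theta u$ and take

$$a=(u,0,\dots,0,u),\qquad T_1=\mathbb R(u+e)\cup\mathbb R(u-e),\qquad T_n=\mathbb Rw.$$

By compactness, there is $\kappa_0>0$, independent of $\theta$, such that $\|h_1-tw\|\ge\kappa_0(\|h_1\|+|t|)$ for all $h_1\in T_1$ and $t\in\mathbb R$. For $h\in T$ with $h_n=tw$, it follows that

$$g(a+h)-g(a)\ge\kappa_0(\|h_1\|+|t|)-(n-2)\theta|t|.$$

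Thus (i) holds for small $\theta$. The vector $(w,0,\dots,0,w)$ is a finite sum of elements of $T$, and the derivative of $g$ in this direction is $-(n-2)\theta$. So (ii) holds as well. □

*Remark.* Haydon [9] constructed an Asplund space with no equivalent Gâteaux differentiable norm. In that space, under every equivalent norm, Theorem A is true for each $\rho<1$ and false for $\rho=1$.

The next example shows that the failure of (P1) can occur for almost every position of a singleton, with an error arbitrarily close to the trivial bound $1$.

*Example.* Matoušek and Matoušková [12] constructed an equivalent norm $\nu$ on $\ell_2$ whose set $D$ of Fréchet differentiability points is null for every nondegenerate Gaussian measure. Scale it so that $\nu\le\|\cdot\|_2$. For $\theta\in(0,1)$, let

$$X=\ell_2\oplus_1\mathbb R,\qquad C=\{(s,t):t\ge-\theta\nu(s)\}.$$

A nonzero Fréchet normal to $C$ at $a=(s,t)$ exists only if $s\in D$, and it then has the form $-\mu(\theta\nabla\nu(s),1)$ with $\mu>0$. Let $x=(s_0,t_0)\notin C$ with $s_0\notin D$. At such a point $a$ we have $s\ne s_0$, so every $(w,\tau)\in J(a-x)$ has $\|w\|=1$ and $|\tau|\le1$. Consequently,

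$$d(-J(a-x),\hat N(C,a))\ge\inf_{\mu\ge0}\max\{1-\mu\theta,\ \mu-1\}=\frac{1-\theta}{1+\theta}\qquad\forall a\in C.$$

This holds for all $x\notin C$ outside the Gaussian null set $D\times\mathbb R$.

We now turn to (P3). Here a functional that norms one point of the set must stay away from the normals at every other point as well.

THEOREM 3.4. *Every infinite dimensional Banach space $X$ has an equivalent norm and a closed subset $C$ such that, with respect to this norm, $d(0,C)=1$ is attained and*

$$d(-J(b),\hat N(C,a))\ge\tfrac14\qquad\forall a,b\in C.\tag{3.5}$$

*For $X=c$, the norm can be taken to be the supremum norm. In particular,* (P3) *fails for these norms, for all $n$ and $p$.*

*Proof.* Let $I:=\{1,2,\dots\}\times\mathbb Z$, and call $(j,i)$ and $(j,i+1)$ *neighbors*. Put $r_{j,i}:=2^{-j-|i|}$ and $r_j:=2^{-j}$.

*Step 1: Coordinates.* We first find vectors $e,u,z_m\in B_X$ ($m\in I$) and a bounded linear operator $R:X\to\ell_\infty(I)$ such that

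$$Re=(1-r_m/3)_{m\in I},\qquad Ru=(1)_{m\in I},\qquad Rz_m=\text{the $m$th unit vector}.$$

For $X=c$, index the sequences by $I$ and let $R$ be the inclusion. In general, label a normalized basic sequence (cf. [11]) as $e,u,z_m$. Extend its coefficient functionals to uniformly bounded $e^*,u^*,z_m^*\in X^*$, and set

$$(Rx)_m:=\langle z_m^*+u^*+(1-r_m/3)e^*,x\rangle.$$

Define

$$|x|:=\max\{\|Rx\|_\infty,\|x\|/6\},\qquad \psi(x):=\sup_m(Rx)_m.$$

The norm $|\cdot|$ is equivalent to the given one, and equal to it for $X=c$. From now on, $J$ and $d$ refer to $|\cdot|$.

*Step 2: The set.* Put $b_m:=r_m(z_m+2u)$ and $v_m:=z_m-u/4$. For neighbors $m=(j,i)$ and $m'=(j,i+1)$, define a *wall* and a *sector* by

$$W_m:=e+[b_m,b_{m'}]+\mathbb R_+u,$$

$$S_m:=\{e+3r_ju+\alpha r_mv_m+\beta r_{m'}v_{m'}:\ \alpha,\beta\ge0,\ \alpha+\beta\ge1\}.$$

Let

$$C:=(e+\mathbb R_+u)\cup\bigcup_{m\in I}(W_m\cup S_m).$$

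Every $x\in C$ has the form $e+tu+z$, where either $z=0$ or

$$z=\alpha r_mz_m+\beta r_{m'}z_{m'},\qquad\alpha,\beta\ge0,\quad\alpha+\beta\ge1.\tag{3.6}$$

Let $s$ be the sum of the coefficients of $z$. Then $t\ge2s$ on the half-line $e+\mathbb R_+u$ and on the walls, while $t=3r_j-s/4$ on $S_{j,i}$.

Each piece is closed. Consider a convergent sequence $e+t_ku+z^k$ taken from pairwise distinct pieces. All but at most two coordinates of $R(t_ku+z^k)$ equal $t_k$. Hence $(t_k)$ converges, and $(Rz^k)$ converges in $\ell_\infty(I)$. Each index occurs in only finitely many pieces, so $Rz^k\to0$ coordinatewise, and therefore in norm. Thus $s_k\to0$ and $z^k\to0$. Since $t_k\ge-s_k/4$, the limit lies in $e+\mathbb R_+u$. This proves that $C$ is closed.

*Step 3: The norm near $C$.* For $x=e+tu+z\in C$, we have

$$(Rx)_l=1+t+(Rz)_l-r_l/3\qquad(l\in I).\tag{3.7}$$

On the half-line and the walls, this gives $\psi(x)\ge1+t$ and $\psi(-x)<0$. On $S_{j,i}$, it gives

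$$\psi(x)\ge1+t+\frac s2-\frac{r_j}3\ge1+\frac s4,\qquad \psi(-x)\le\frac s4-\frac56.$$

In both cases, $\psi(x)>\psi(-x)$ and $\|x\|\le1+|t|+s\le5\psi(x)$. Hence $|\cdot|=\psi$ in a neighborhood of each point of $C$. Moreover, $d(0,C)=|e|=1$.

*Step 4: The norming functionals.* Fix $b\in C$ and $x^*\in J(b)=\partial\psi(b)$, and write $k_l:=\langle x^*,z_l\rangle$. Since $\psi(x+\tau u)=\psi(x)+\tau$, we have $\langle x^*,u\rangle=1$. We claim that

> $(*)$ either all $k_l$ vanish, or there are neighbors $m,m'$ such that $k_m,k_{m'}\ge0$, $k_m+k_{m'}=1$, and all other $k_l$ vanish.

If $b=e+tu$, then $\psi(b+\tau z_l)=\psi(b)$ for $|\tau|\le r_l/3$, so $k_l=0$. Otherwise, the component $z$ of $b$ is as in (3.6), and $\max\{\alpha,\beta\}\ge\frac12>\frac13$. By (3.7), one of $(Rb)_m$ and $(Rb)_{m'}$ exceeds $1+t$, while all other coordinates are less than $1+t$. So $\psi(x)=\max\{(Rx)_m,(Rx)_{m'}\}$ near $b$, and $x^*$ is a convex combination of these two coordinate functionals. This proves $(*)$.

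*Step 5: Descent at every point.* Let $a\in C$ be arbitrary. We show that $d(-x^*,\hat N(C,a))\ge\frac14$. Note that

$$|u|=1,\qquad |v_l|=\tfrac34,\qquad\langle x^*,v_l\rangle=k_l-\tfrac14.$$

(a) Suppose that $a=e+tu$ with $t>0$, or that $a$ lies on a wall strictly above its bottom segment $e+[b_m,b_{m'}]$. Then $-u$ is feasible, and (2.2) gives the lower bound $1$. This case includes the points of a sector with $\alpha+\beta=1$. Indeed, at such a point $s\le r_j$, so $t=3r_j-s/4>2s$.

(b) Suppose that $a$ lies on a bottom segment. Then $a\in e+[b_m,b_l)$ for some neighbors $m,l$ with $r_l=r_m/2$. The direction

$$w:=(b_l-b_m)/r_l=z_l-2z_m-2u$$

is feasible. We have $|w|=4$, and $\langle x^*,w\rangle\le-1$ by $(*)$. This gives the lower bound $\frac14$.

(c) Suppose that $a\in S_m$ with $\alpha,\beta>0$ and $\alpha+\beta>1$. All four directions $\pm v_m,\pm v_{m'}$ are feasible. By $(*)$, either one of $k_m,k_{m'}$ is zero, or their sum is $1$ and one of them is at least $\frac12$. In both cases, $x^*$ is at most $-\frac14$ on one of the four directions. This gives the lower bound $\frac13$.

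(d) Suppose that $a=e+3r_ju+\alpha r_{j,i}v_{j,i}$ with $\alpha>1$. Then $a$ belongs to two sectors, and both $v_{j,i-1}$ and $v_{j,i+1}$ are feasible. Their indices are not neighbors, so one of $k_{j,i-1},k_{j,i+1}$ is zero. The lower bound is again $\frac13$.

(e) Finally, let $a=e$. By $(*)$, $k_{j,0}=0$ for large $j$. The points $a_j:=e+3r_ju+\sqrt{r_j}\,v_{j,0}\in S_{j,0}$ tend to $e$, and

$$\frac{\langle x^*,e-a_j\rangle}{|a_j-e|}\to\frac13.$$

Thus (2.1) gives the lower bound $\frac13$.

These cases exhaust $C$, so (3.5) holds. The failure of (P3) follows from (2.3). □

*Remark.* For $X=c$, one can see the functionals promised by Theorem A. The negative of

$$x\mapsto\tfrac14x_m+\tfrac14x_{m'}+\tfrac12\lim x$$

is normal to $C$ in the relative interior of $S_m$. When $r_m$ and $r_{m'}$ are small, this functional almost norms the points near $e$. The condition $\alpha+\beta\ge1$ removes the tip of each sector, where such intermediate functionals could norm exactly. The walls prevent the new boundary from carrying normals close to $-J(C)$.

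Suprema of functionals with vanishing offsets, like $\psi$, are a familiar way to separate Gâteaux from Fréchet differentiability (cf. Borwein and Fabian [1]). Removing the tips was suggested by the retractability of an infinite dimensional ball onto its sphere (cf. Klee [10]).

COROLLARY 3.5. *Fix $n\ge2$ and $1\le p\le\infty$. For a Banach space $X$, the following statements are equivalent:*

(i) *$X$ is finite dimensional;*

(ii) (P2) *holds for every equivalent norm;*

(iii) (P3) *holds for every equivalent norm.*

*Proof.* Finite dimensional norms are SSD, so (i) implies (ii) by Theorem 3.1. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.4. □

*Remark.* The supremum norm of $c_0$ is locally a maximum of finitely many functionals away from the origin. It is therefore SSD, but it is not Gâteaux differentiable. Thus $c_0$ satisfies (P2) but not (P1), while the isomorphic space $c$ fails even (P3). We do not know whether (P3), for one fixed norm, forces that norm to be SSD.

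## 4. Application to multiobjective optimization

Let $K\ne\{0\}$ be a closed convex pointed cone in a Banach space $Y$, with dual cone $K^+$. Consider the problem

$$K\text{-}\min\ \Phi(x)\quad\text{subject to }x\in C,\tag{4.1}$$

where $C\subset X$ is nonempty and closed and $\Phi:X\to Y$ is Lipschitz. Following [14], call $x\in C$ an *$\varepsilon$-Pareto solution* if

$$\operatorname{diam}\big((\Phi(C)+K)\cap(\Phi(x)-K)\big)<\varepsilon.$$

For a Lipschitz map, the Fréchet coderivative satisfies $\hat D^*\Phi(x)(y^*)=\hat\partial(y^*\circ\Phi)(x)$, where $\hat\partial$ is the Fréchet subdifferential (cf. [13]).

Theorem 4.9 of [14] gives an approximate optimality condition for (4.1) at one feasible point, in terms of Clarke normals. Theorem 4.7 of [14] uses Fréchet normals in Asplund spaces, but evaluates the coderivative at a second point, which need not be feasible. The next result shows that this infeasibility cannot be avoided in infinite dimensions, even for convex objectives.

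THEOREM 4.1. *Let $X$ be a Banach space and $y^*\in\operatorname{int}(K^+)$.*

(i) *Suppose that $\dim X<\infty$ and that $\Phi$ is Lipschitz, $K$-convex, and bounded below on $C$ with respect to $K$. Then, for each $\varepsilon>0$, there are $\varepsilon$-Pareto solutions $a,b$ of* (4.1) *such that $\|a-b\|<\varepsilon$ and*

$$d\big(0,\hat D^*\Phi(b)(y^*)+\hat N(C,a)\big)<\varepsilon.$$

(ii) *If $\dim X=\infty$, there are a closed set $C$ and a Lipschitz $K$-convex map $\Phi$ such that $\Phi(C)$ has a least element and*

$$\inf_{a,b\in C}d\big(0,\hat D^*\Phi(b)(y^*)+\hat N(C,a)\big)>0.$$

*Proof.* Since $y^*\in\operatorname{int}(K^+)$, there is $M>0$ such that $\|y\|\le M\langle y^*,y\rangle$ for all $y\in K$.

(i) The function $\phi:=y^*\circ\Phi$ is convex, Lipschitz, and bounded below on $C$. Choose $0<\delta<\min\{\varepsilon,\varepsilon/(2M)\}$. Suppose that $x\in C$ satisfies $\phi(x)<\inf_C\phi+\delta$. Then every $y\in(\Phi(C)+K)\cap(\Phi(x)-K)$ satisfies $\|\Phi(x)-y\|\le M\delta$, so $x$ is an $\varepsilon$-Pareto solution.

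Ekeland's principle gives $b\in C$ with $\phi(b)<\inf_C\phi+\delta$ that minimizes $\phi+\delta\|\cdot-b\|$ over $C$. Since $\phi$ is SSD, Lemmas 2.1 and 2.2 give $C\ni a_k\to b$ with

$$\limsup_kd\big(0,\partial\phi(b)+\hat N(C,a_k)\big)\le\delta.$$

Take $a=a_k$ with $k$ large.

(ii) Take $|\cdot|$, $C$, and $e$ from the proof of Theorem 3.4. Choose $y_0\in K$ with $\langle y^*,y_0\rangle=1$, and put $\Phi(x):=|x|\,y_0$. Then $\Phi(e)$ is the least element of $\Phi(C)$, and $\hat D^*\Phi(b)(y^*)=J(b)$ for all $b\in C$. The conclusion follows from (3.5) and the equivalence of the norms. □

*Remark.* Let $X=c$, $(Y,K)=(\mathbb R,\mathbb R_+)$, and $\Phi=\|\cdot\|_\infty$, with $C$ as in Theorem 3.4. The multiplier rule of [14, Theorem 4.7] then provides $x_0\in X$, $a\in C$, and $\mu$ with $|\mu-1|\le\varepsilon$ such that

$$0\in\hat D^*\Phi(x_0)(\mu)+\hat N(C,a)+\varepsilon B_{X^*}.$$

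By (3.5), every such $x_0$ lies outside $C$ as soon as $\varepsilon<1/5$.
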